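# The Memory Threshold for Polynomial Simulation in Finite-Horizon MDPs with Convex Costs and High-Dimensional Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Parametrized algorithms for finite-horizon Markov decision processes (FH-MDPs) aim to avoid a look-up table of costs-to-go. We study how far this is possible in the worst case. Our FH-MDPs have $n$ states, horizon $T$, costs-to-go in $[0,1]$, and convex costs on a simplex of actions with $N$ vertices. A controller may be trained without limit and may then query a simulator freely, but its memory is bounded. Suppose $T\to\infty$, $T\le1/\varepsilon\le N$ and $N^2\le n\le\varepsilon^{-O(1)}$. Then an $\varepsilon$-optimal action can be found in polynomially many calls with $O(n\log(1/\varepsilon))$ bits, but not with $o(n\log(1/\varepsilon))$ bits. At constant accuracy, if $n\ge N^2$ and $N\ge CT^3\log n$, a controller with $cn/T^3$ bits needs $(cN/T^2)^{T-1}$ calls, where $c,C$ are absolute constants. When $T\to\infty$ and $\log T=o(\log N)$, this matches tree search to leading order in the exponent. The lower bounds are unconditional and extend to stopping time problems. We also show that dynamic programming can run in one table instead of two. For finite action sets, a superpolynomial lower bound of this kind would separate LOGSPACE from P.**

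**Keywords**

Finite horizon Markov decision processes, actor-critic algorithms, memory–simulation trade-offs, oracle lower bounds.

## I. Introduction

The cost-to-go table of an FH-MDP has an entry for each state and stage. Abdulla and Bhatnagar [1] proposed two actor-critic algorithms that reduce this storage when the action sets are compact. The first keeps only parameters, and evaluates actions by simulating to the end of the horizon. The second simulates single transitions, but keeps two vectors indexed by the states. Their analysis concerns stationary points within a chosen parametrization. It leaves open whether any method can control a general system near-optimally, at a reasonable simulation cost, without such a vector.

Two extremes are well understood. Methods with table-sized memory need only polynomially many samples [2], [3]. Sparse sampling [4] needs almost no memory, but its cost is exponential in the horizon. One would hope for a method between the two, such as a small trained actor or critic corrected by some look-ahead.

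We show that for convex costs and high-dimensional actions, this hope fails in the worst case. At inverse-polynomial accuracy, polynomial simulation needs a constant fraction of the bits of one full table (Corollary 1). At constant accuracy, there is a wide range of memory sizes in which nothing improves substantially on tree search (Corollary 2). Both results hold for arbitrary encodings and arbitrary prior training. They also hold although every one-stage optimization is an easy convex problem.

### A. Outline of article and Notation

Section II proves the lower bound, and Section III gives an algorithm that uses one table. Section IV treats stopping time problems and other variants. Section V compares the bounds, and Section VI concludes.

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. The state space $S$ has $n$ elements, the stages are $l=0,\dots,T-1$, and the terminal cost is zero. With single stage costs $K_l(i,a)$ and transition probabilities $p_l(i,a,j)$, define

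$$(F_lY)(i)=\min_a\Big\{K_l(i,a)+\sum_jp_l(i,a,j)Y(j)\Big\},\qquad V_T=0,\quad V_l=F_lV_{l+1}.$$

An action is *$\varepsilon$-optimal at $i$* if $K_0(i,a)+\sum_jp_0(i,a,j)V_1(j)\le V_0(i)+\varepsilon$. Any deterministic $\varepsilon$-optimal policy begins with such an action.

*Assumption 1:* The action set is the simplex $\Delta_N=\{a\in\mathbb R_+^N:\sum_ra_r=1\}$, and $p_l(i,a,j)$ is linear in $a$.

*Assumption 2:* Each $K_l(i,\cdot)$ is convex and continuously differentiable. On $\Delta_N$ its values lie in $[0,1]$ and its partial derivatives in $[-1,1]$. Also, $V_l(i)\in[0,1]$ for all $l,i$.

Thus an action randomizes over $N$ primitive actions at a convex price. A *call* $(l,i,a)$ to the simulator returns $K_l(i,a)$, its gradient, and a sampled next state. Methods that use cost values alone, such as those of [1], are special cases.

We count memory as in [5]. A *controller* holds $M$ bits between calls. Their initial content, the *trained parameter*, may be any function of the MDP and of a random string. The controller is then given a start state $i$, makes at most $Q$ calls, and outputs an action.

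Each call, each memory update and the output may depend arbitrarily on the current memory, on $i$, on the number of calls made, and on the random string. An update also sees the latest answer. Computation is free.

We speak of an *$\varepsilon$-controller* if, on every MDP satisfying Assumptions 1 and 2, the output is $\varepsilon$-optimal with probability at least $1/10$ for a uniformly chosen $i$. Our upper bounds need no training and succeed with probability $2/3$ from every state.

## II. FH-MDP Lower Bound

We first set out how the result relates to earlier work.

- The exponential planning lower bounds of [4], [6] use exponentially large MDPs and do not restrict memory. Our instances can have size polynomial in $T$, and dynamic programming solves them in polynomially many calls.
- Exponential memory–sample trade-offs are known for learning from a stream [7]. A controller, in contrast, chooses its calls and may repeat them.
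- For convex minimization, [8], [9] prove polynomial trade-offs between memory and calls. Layered arguments give exponential trade-offs for feasibility problems at high accuracy [10], [11]. Our exponential bound holds at constant accuracy and comes from the horizon.
- The counting scheme is taken from pebbling [12] and from memory-hard functions built on random oracles and stacked expanders [13], [14]. Hiding part of a convex function beneath a maximum goes back to [15].
- Those constructions do not transfer directly. A Bellman operator is concave and nonexpansive, so it can neither evaluate a hash function nor amplify a weakened signal. The new ingredient is a convex cost that hides a symbol, loses little signal per stage, and can be uncovered only with many bits of the next stage's cost-to-go.

**Theorem 1:** There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/16$, let $1\le L\le T-1$ be an integer, and put $\theta=\log(1/\varepsilon)/L$. Suppose

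$$n\ge N^2,\qquad N\ge C(\theta^{-2}+2^\theta)\,L\log n.\tag{1}$$

Then every $\varepsilon$-controller with $M\le c\,n\min(\theta,\theta^3)$ has

$$Q\ge\big(cN\min(1,\theta^2)\big)^L .$$

This remains true if the controller has free access to all transition probabilities.

Features computed from the dynamics are therefore free. Features that depend on the costs must be stored in the $M$ bits or computed through calls.

The idea is to write a random symbol into each cost-to-go. The cost function of a state reveals its symbol only at actions correlated with the symbols of its successors. A small memory can supply such actions for only a few states, so the successors' symbols must be recomputed again and again.

### A. Alphabets

We use a random symbol from an alphabet $\Sigma\subset[0,1]$, a set $\mathcal X\subset\Sigma^N$ of *typical* vectors, and a compact convex set $\mathcal Y\subset[0,1]^N$. There are two cases.

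*Case $\theta\le64$.* Put $\rho=\theta/4096$. The symbol is 1 with probability $\rho$ and 0 otherwise. Let

$$\mathcal X=\{x:\rho N/2\le\|x\|_1\le2\rho N\},\qquad\mathcal Y=\{y:\|y\|_1\le2\rho N\},$$

and $\gamma=1-32\rho$, $\beta=8\rho^2$, $h=4\rho^2$.

*Case $\theta>64$.* Put $q=2^{\lfloor\theta/2\rfloor}$. The symbol is uniform on $\{1/q,2/q,\dots,1\}$, with second moment $\mu$. Let

$$\mathcal X=\{x:\big|\|x\|^2-\mu N\big|\le N/q\},\qquad\mathcal Y=\{y:\|y\|^2\le\mu N+N/q\},$$

and $\rho=1$, $\gamma=1/q$, $\beta=1/4$, $h=(\log q)/8$.

For $x\in\mathcal X$ put $a^x=x/\|x\|_1\in\Delta_N$. In both cases $0\in\mathcal Y$ and $\mathcal X\subset\mathcal Y$. A typical $x$ has at most $2\rho N$ nonzero entries and satisfies $\langle a^x,x\rangle\ge\gamma$. Also

$$\gamma^L\ge\sqrt\varepsilon\ge4\varepsilon,\tag{2}$$

where the first case uses $1-t\ge4^{-t}$ on $[0,1/2]$.

We say that $y$ *matches* $x$ if $x\in\mathcal X$ and $\langle a^x,x-y\rangle\le\gamma$.

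**Lemma 1:**

(a) A vector of $N$ independent symbols is atypical with probability at most $n^{-3}$.

(b) Fix $y\in\mathcal Y$ and fix some entries of $x$, at most $\beta N$ of them nonzero. If the other entries are independent symbols, then $y$ matches $x$ with probability at most $2^{-hN}$.

*Proof.* The Chernoff and Hoeffding inequalities bound the probability in (a) by $2e^{-\rho N/8}$ and $2e^{-2N/q^2}$ in the two cases. Now use (1) and $q^2\le2^\theta$.

For (b) in the first case, a match gives $\langle x,y\rangle\ge32\rho\|x\|_1\ge16\rho^2N$. The fixed entries contribute at most $8\rho^2N$. The contribution $Z$ of the free entries satisfies
$$Ee^Z\le\exp(2\rho\|y\|_1)\le e^{4\rho^2N}.$$
Hence $P(Z\ge8\rho^2N)\le e^{-4\rho^2N}$.

In the second case, a match gives
$$\|x-y\|^2=2\langle x,x-y\rangle+\|y\|^2-\|x\|^2\le4N/q.$$
So at most $N/4$ entries have $|x_r-y_r|>4/\sqrt q$. All symbols are nonzero, so at most $N/4$ entries are fixed. At least $N/2$ free entries must therefore lie within $4/\sqrt q$ of $y_r$, and each does so with probability at most $9/\sqrt q$. As $q\ge2^{32}$, the probability of a match is at most
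$$2^N(9/\sqrt q)^{N/2}\le q^{-N/8}.\qquad\square$$

### B. Costs and transitions

Put $\lambda=\varepsilon/L$ and define the *base cost*

$$k_0(a)=\max_{y\in\mathcal Y}\Big\{\langle a,y\rangle-\frac\lambda N\|y\|^2\Big\},$$

with maximizer $y(a)$. For $x\in\mathcal X$ and $z\in[0,1]$, define

$$k_{x,z}(a)=\max_{y\in\mathcal Y}\Big\{\langle a,y\rangle-\frac\lambda N\|y\|^2-\big(\gamma z-\langle a^x,x-y\rangle\big)_+\Big\}.\tag{3}$$

For atypical $x$, set $k_{x,z}=k_0$.

Both maximands are strongly concave in $y$. The costs are therefore convex in $a$, and each has a Lipschitz gradient equal to its maximizer, which lies in $[0,1]^N$. On $\Delta_N$ the costs are at most 1, and taking $y=0$ shows that they are nonnegative.

**Lemma 2:**

(a) If $y(a)$ does not match $x$, then $k_{x,z}$ and $k_0$ have the same value and gradient at $a$.

(b) If $x\in\mathcal X$, then
$$-\gamma z-\lambda\le\min_{a\in\Delta_N}\{k_{x,z}(a)-\langle a,x\rangle\}\le-\gamma z,$$
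and $k_0(a)-\langle a,x\rangle\ge-\lambda$ for every $a$.

*Proof.* Part (a) is trivial for atypical $x$. Otherwise the subtracted term $(\cdot)_+$ in (3) is nonnegative everywhere and vanishes at $y(a)$. So $y(a)$ remains the maximizer.

The lower bounds in (b) follow by taking $y=x$. For the upper bound take $a=a^x$, and write $t=\langle a^x,x-y\rangle$. For every $y$, the maximand minus $\langle a^x,x\rangle$ is at most $-t-(\gamma z-t)_+\le-\gamma z$. $\square$

We now draw a random MDP. Choose $N$ disjoint groups of $g=\lfloor n/N\rfloor$ states. For each $l<L$, $i\in S$ and $r\le N$, draw $\Gamma_l(i,r)$ uniformly from group $r$. Action $a$ moves from $i$ to $\Gamma_l(i,r)$ with probability $a_r$.

Draw a symbol $X_l(i)$ for each $i\in S$ and $1\le l\le L$, and put $X_0(i)=1$. All draws are independent. Write
$$x^{l,i}=\big(X_{l+1}(\Gamma_l(i,r))\big)_{r\le N}$$
for the vector of successor symbols. The costs are

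$$K_l(i,a)=\gamma^{L-l-1}k_{x^{l,i},X_l(i)}(a)\quad(l<L),\qquad K_L(i,a)=1-X_L(i).$$

From stage $L$ onward the state does not change, and stages after $L$ are free of cost.

A call $(l,i,a)$ with $l<L$ is a *hit* if $y(a)$ matches $x^{l,i}$, and a *miss* otherwise. Every call at stage $L$ counts as a hit. By Lemma 2(a), the answer to a miss does not depend on any symbol. We refer to it as the *base answer*.

Suppose all the $x^{l,i}$ are typical. Backward induction with Lemma 2(b) gives, for $l\le L$,

$$1-\gamma^{L-l}X_l(i)-(L-l)\lambda\ \le\ V_l(i)\ \le\ 1-\gamma^{L-l}X_l(i).\tag{4}$$

Costs are nonnegative, so Assumptions 1 and 2 hold. If $(0,i,a)$ is a miss, then (4) and Lemma 2 show that playing $a$ costs at least $1-L\lambda=1-\varepsilon$ in total. On the other hand, $V_0(i)\le1-4\varepsilon$ by (2). Hence

$$\text{if $a$ is $\varepsilon$-optimal at $i$, then $(0,i,a)$ is a hit.}\tag{5}$$

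### C. Counting hits

Put

$$m=\Big\lfloor\frac{\beta g}{16\rho}\Big\rfloor,\qquad G=\Big\lfloor\frac{hN}{8\log|\Sigma|}\Big\rfloor.$$

In the first case $m=\lfloor\rho g/2\rfloor$ and $G=\lfloor\rho^2N/2\rfloor$. In the second, $m=\lfloor g/64\rfloor$, $G=\lfloor N/64\rfloor$ and $h\ge\theta/32$. For large $C$ and small $c$, condition (1) therefore gives

$$\begin{gathered}
1\le m\le n/40,\qquad 80\le G\le N,\qquad G\ge80cN\min(1,\theta^2),\\
hNm\ge16c\,n\min(\theta,\theta^3),\qquad hN\ge24\log(nN^L),\qquad\beta N\ge12\ln n.
\end{gathered}\tag{6}$$

Consider a sequence $i_1,\dots,i_m$ of distinct states at a stage $l<L$. Call the pair $(k,r)$ *stale* if $\Gamma_l(i_k,r)$ carries a nonzero symbol and equals $\Gamma_l(i_{k'},r)$ for some $k'<k$.

Let $\mathcal E$ be the event that all $x^{l,i}$ are typical and that no such sequence has more than $\beta Nm/2$ stale pairs.

**Lemma 3:** $P(\mathcal E)\ge0.99$.

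*Proof.* By Lemma 1(a), some $x^{l,i}$ is atypical with probability at most $Ln^{-2}$.

Fix the symbols, a stage and a sequence, and draw the successors of $i_1,i_2,\dots$ in turn. Let $Z_k$ count the stale pairs $(k,r)$. If the earlier vectors are typical, they involve at most $2\rho Nm$ successors with nonzero symbols. Conditionally on the past, $Z_k$ is then a sum of independent indicators with mean at most $2\rho Nm/g\le\beta N/8$. So the conditional expectation of $e^{Z_k}$ is at most $e^{\beta N/4}$.

Iterating and applying Markov's inequality, the probability that all $m$ vectors are typical and $\sum_kZ_k>\beta Nm/2$ is at most $e^{-\beta Nm/4}\le n^{-3m}$. There are at most $Ln^m$ choices of stage and sequence. The total failure probability is at most $2Ln^{-2}\le0.01$. $\square$

A *window* is a set of consecutive calls. It *opens* state $i$ of stage $l$ if it contains a hit at $(l,i)$.

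**Lemma 4:** Let a program have $M'\le hNm/8$ bits of memory, with arbitrary initial content, and make $\tau\le nN^L$ calls. With probability at least $0.98$, the following holds for every $l<L$: each window that opens $m$ states of stage $l$ opens more than $Gm$ states of stage $l+1$.

*Proof.* Fix $l$. Condition on $\Gamma$, on all random choices of the program and simulator, and on all symbols except the table $X_{l+1}$. Only answers at stages $l$ and $l+1$ depend on this table.

Suppose that some window opens $m$ states of stage $l$ and at most $Gm$ states of stage $l+1$. Its *record* consists of:

- its starting time and the memory content at that time;
- the times $t_1<\dots<t_m$ at which it opens its first $m$ states of stage $l$;
- the symbols of the stage-$(l+1)$ states that it opens, listed in order of opening and padded to length $Gm$.

There are at most $\tau^{m+1}2^{M'}|\Sigma|^{Gm}$ possible records.

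For any fixed record and any table $X_{l+1}$, define a *replay*. Start the program at the recorded time with the recorded memory, and answer its calls as follows.

1. At stages other than $l$ and $l+1$, answer truthfully.
2. At stage $l+1$, whether a call is a hit does not depend on $X_{l+1}$. Give the base answer to a miss. For a hit, use the listed symbol assigned to that state, assigning the next unused symbol if the state is new.
3. At time $t_k$, the call should be $(l,i_k,a_k)$ with $i_k\notin\{i_1,\dots,i_{k-1}\}$. Uncover $X_{l+1}$ at the successors of $i_k$ and answer truthfully.
4. Answer any other stage-$l$ call truthfully if its state is one of the $i_k$ already met. Otherwise give the base answer.

Abort if the list runs out or if the call at a time $t_k$ has the wrong form.

The replay reads $X_{l+1}$ only by uncovering entries in rule 3. Just before time $t_k$, therefore, $i_k$ and $a_k$ are determined by the entries uncovered so far, and all other entries are still independent symbols.

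Say that step $k$ *succeeds* if its call is a hit and at most $\beta N$ successors of $i_k$ were previously uncovered with nonzero symbols. By Lemma 1(b), each step succeeds with conditional probability at most $2^{-hN}$. So for a fixed record, at least $m/2$ steps succeed with probability at most $2^m2^{-hNm/2}$.

For the record of an actual violating window, the replay coincides with the real run up to time $t_m$. All $m$ designated calls are then hits. On $\mathcal E$, fewer than $m/2$ of them have more than $\beta N$ stale pairs, so at least $m/2$ steps succeed.

A union bound over records shows that $\mathcal E$ and a violation at stage $l$ occur together with probability at most

$$\big(\tau^{m+1}2^m\big)\cdot2^{M'}\cdot|\Sigma|^{Gm}\cdot2^{-hNm/2}\le2^{-hNm/8}.$$

Here each of the first three factors is at most $2^{hNm/8}$, by (6), the hypothesis on $M'$, and the definition of $G$. Summing over $l$ gives at most $0.01$, and Lemma 3 completes the proof. $\square$

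*Proof of Theorem 1.* On the event of Lemma 4, every window that opens $m$ states of stage $l$ has at least $mG^{L-l}$ calls. For $l=L$ this is clear. For $l<L$, the window opens more than $Gm$ states of stage $l+1$. It can thus be cut into $G$ disjoint windows that each open $m$ such states, and the claim follows by backward induction.

Now take an $\varepsilon$-controller, and choose $40m$ distinct start states at random. Run the controller from each in turn, restoring the trained parameter before each run. End each run with an extra call at stage 0, using the start state and the action just output.

This program needs $2M\le hNm/8$ bits, since it also keeps a copy of the trained parameter. It makes $\tau=40m(Q+1)$ calls, after padding if necessary. On draws that violate Assumption 2 we may define the trained parameter arbitrarily.

By (5) and Lemma 3, the expected fraction of the extra calls that are hits is at least $0.099$. With probability at least $0.099-1/40>0.02$, the program therefore opens $m$ states of stage 0.

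If $\tau<mG^L$, then $\tau\le nN^L$, and this contradicts Lemma 4 and the first paragraph. Hence $Q+1\ge G^L/40$. It follows that $Q\ge(G/80)^L$, and (6) gives the stated bound. $\square$

## III. FH-MDP Algorithm: DP Principle in One Table

Backward induction normally keeps the old table until the new one is complete. This is why the second algorithm of [1] has two vectors. We avoid the second vector by computing the *least* significant bits of the new table first. The low-order bits of the old table can then be erased, because they hardly affect the high-order bits of the new one.

Put $b=\lceil\log(4T/\varepsilon)\rceil$, $u=2^{-b}$ and $D=nNT/\varepsilon$. Table entries are $b$-bit multiples of $u$ in $[0,1-u]$.

Given a table $Y$, the routine Backup$(l,i,Y)$ has two steps.

1. For each vertex $e_r$ of $\Delta_N$, estimate $w_r=\sum_jp_l(i,e_r,j)Y(j)$ to within $u/8$. This takes $O(u^{-2}\log D)$ transitions per vertex.
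2. Minimize $K_l(i,a)+\langle a,w\rangle$ to within $u/8$ by entropic mirror descent [16]. This takes $O(u^{-2}\log N)$ calls.

In the second step, round the gradients and objective values to a small constant multiple of $u$. Each iterate is determined by the running sum of the rounded gradients, so $O(N\log D)$ bits suffice.

The routine returns an action that is $u$-optimal for $Y$. It also returns a table entry within $u$ of the projection of $(F_lY)(i)$ onto $[0,1-u]$. By Hoeffding's inequality, the constants can be chosen so that all invocations below succeed together with probability $2/3$.

```
W := 0
for l = T-1, ..., 1 do:
    for each i: store the 3 lowest bits of W'(i) := Backup(l, i, W)
    for k = 1, ..., b-3 do:
        erase the lowest remaining bit of every entry of W
        for each i do:
            v := Backup(l, i, W)
            recover W'(i) as the multiple of u nearest to v
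                having the k+2 stored low-order bits
            store one more bit of W'(i)
    W := W'
output the action from Backup(0, start state, W)
```

**Theorem 2:** Let $\varepsilon\le1/16$. Under Assumptions 1 and 2, this algorithm outputs an $\varepsilon$-optimal action with probability at least $2/3$. It makes $O(nNT^3\varepsilon^{-2}\log^2D)$ calls and uses

$$n\big(\log(T/\varepsilon)+6\big)+O(N\log D)\ \text{ bits.}$$

*Proof.* Erasing $k$ bits changes each entry of $W$ by at most $(2^k-1)u$. Both $F_l$ and the projection are nonexpansive in the maximum norm. So in sweep $k$ we have $|v-W'(i)|\le(2^k+1)u$.

Distinct multiples of $u$ with the same $k+2$ low-order bits differ by at least $2^{k+2}u$. For $k\ge1$ this exceeds $2(2^k+1)u$, so the recovery is exact. During sweep $k$, each state occupies at most $(b-k)+(k+3)=b+3$ bits.

Each stage adds at most $2u$ to the error of the table. The final table is within $2(T-1)u$ of $V_1$, so the output is suboptimal by at most $4(T-1)u+u\le\varepsilon$. There are $O(nTb)$ backups, which gives the number of calls. $\square$

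Replacing table look-ups by recursive backups gives sparse sampling [4]. Take $O(T^3\varepsilon^{-2}\log(NT/\varepsilon))$ samples per vertex, which permits a union bound over the whole search tree. This uses

$$O(TN\log D)\ \text{ bits}\qquad\text{and}\qquad\big(O(NT^3\varepsilon^{-2}\log(NT/\varepsilon))\big)^T\ \text{ calls.}\tag{7}$$

## IV. Stopping Time Problem and Other Variants

*Stopping times.* Regard each pair $(l,i)$ with $l\le L$ as a state, and stop on leaving level $L$. This is a stationary problem with $(L+1)n$ states and a stopping time of at most $L+1$. Theorem 1 applies unchanged to start states at level 0.

*Discounting.* For a discount factor $\alpha$, also multiply the level-$l$ costs by $\alpha^{L-l}$. The costs-to-go in (4) scale by the same factor, and a miss at level 0 loses at least $\alpha^L(\sqrt\varepsilon-\varepsilon)$. So the bound holds whenever $\alpha^L\ge2\sqrt\varepsilon$. For fixed $\alpha$ and $L$, this is true for all small $\varepsilon$.

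*Rectangular action sets.* Compose the costs and transitions with a smooth map from $[0,1]^{N-1}$ onto $\Delta_N$, such as stick-breaking. The resulting MDP satisfies both assumptions of [1]. Each call to it is simulated by one call to ours, so the lower bound persists. Its costs are convex only in the simplex coordinates.

*Estimating the cost-to-go.* Theorem 1 also holds for untrained algorithms that estimate $V_0(i)$ to within $\varepsilon$ with probability $2/3$. Let the $X_0(i)$ be independent fair bits. By (4), an accurate estimate determines $X_0(i)$. A run with no hit at $(0,i)$ is unchanged when that bit is flipped. Given $\mathcal E$, a run must therefore contain such a hit with probability at least $1/3$, and the proof continues as before.

## V. Comparison of the Bounds

**Corollary 1:** Let $T\to\infty$, with $T\le1/\varepsilon\le N$ and $N^2\le n\le\varepsilon^{-O(1)}$. There is an $\varepsilon$-controller with $O(n\log(1/\varepsilon))$ bits and $n^{O(1)}$ calls. Every $\varepsilon$-controller with $o(n\log(1/\varepsilon))$ bits needs $n^{\omega(1)}$ calls.

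*Proof.* The first statement is Theorem 2. For the second, fix any $L\ge2$. Eventually $\theta\ge1$ and $2^\theta\le\sqrt N$, so (1) holds. Eventually also $M\le cn\theta$. Theorem 1 gives $Q\ge(cN)^L=n^{\Omega(L)}$, and $L$ is arbitrary. $\square$

**Corollary 2:** There are absolute constants $c,C>0$ with the following property. Let $\varepsilon=1/16$, $T\ge2$, $n\ge N^2$ and $N\ge CT^3\log n$. Every $\varepsilon$-controller with at most $cn/T^3$ bits needs $(cN/T^2)^{T-1}$ calls.

If also $T\to\infty$ and $\log T=o(\log N)$, then the least possible number of calls is $N^{(1+o(1))T}$ for every memory size between $CTN\log n$ and $cn/T^3$.

*Proof.* Apply Theorem 1 with $L=T-1$ and $\theta=4/L$, and compare with (7). $\square$

| Memory in bits | Simulator calls |
|---|---|
| From $CTN\log n$ to $cn/T^3$ | $N^{(1+o(1))T}$, necessary and sufficient |
| $n(\log T+10)+O(N\log n)$ | $O(nNT^3\log^2n)$ suffice |

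TABLE I: Accuracy $1/16$, under all the conditions of Corollary 2.

For example, take $N=\lfloor\sqrt n\rfloor$ and $T=\lfloor n^\delta\rfloor$ with $0<\delta<1/6$. Then $O(n\log n)$ bits permit polynomial simulation, whereas $cn^{1-3\delta}$ bits force $2^{\Omega(n^\delta)}$ calls.

It is remarked in [1] that the backward pass of their second algorithm obstructs parallel execution. On our instances this obstruction is unavoidable.

**Proposition 1:** Let $\varepsilon,n,N,T$ satisfy the first set of conditions in Corollary 2. Consider an untrained $\varepsilon$-controller with unlimited memory that makes its calls in parallel rounds. If it makes at most $2^{cN/T^2}$ calls, it needs at least $T-1$ rounds.

*Proof.* Take $L=T-1$, and treat the output as a call in one extra round. For $l<L$, consider the modified run in which stages $l$ and $l+1$ always give base answers, using cost zero at stage $L$. This run is independent of $X_{l+1}$. By Lemma 1(b), it contains a stage-$l$ hit with probability at most $(Q+1)2^{-hN}$.

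The real run makes the same calls up to and including the first round with a hit at stage $l$ or $l+1$. So, except with probability $L(Q+1)2^{-hN}\le0.01$, every hit at a stage $l<L$ is preceded by a hit at stage $l+1$ in an earlier round. A hit at stage 0 then cannot occur before round $L+1$. Now apply (5) and Lemma 3. $\square$

Our last result explains why the lower bounds use compact action sets. If the costs are linear in $a$, the problem is an ordinary MDP with $N$ actions.

**Proposition 2:** If LOGSPACE = P, then MDPs with linear costs admit an $\varepsilon$-controller with $O(\log D)$ bits and $D^{O(1)}$ calls.

*Proof.* Rounding the $E\le2n^2NT$ entries of the model to a sufficiently fine mesh $\zeta=D^{-O(1)}$ changes all action values by less than $\varepsilon/4$. Shift the mesh at random, as in [17]. With probability at least $0.9$, no entry lies within $\zeta/(40E)$ of a rounding boundary.

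Any entry can be estimated to that precision using polynomially many calls and $O(\log D)$ bits. With high probability, polynomially many such estimates all round to the same values as the true entries. The controller thus has repeatable read access to one fixed rounded model. Backward induction on that model takes polynomial time, so under the hypothesis its output can be computed in logarithmic space. $\square$

## VI. Conclusions

For convex costs and high-dimensional actions, one look-up vector suffices for polynomial simulation. In the regime of Corollary 1, it is also necessary up to a constant factor. No choice of stored actor or critic parameters avoids this in the worst case. A guarantee for a much smaller parametrization must therefore use further structure of the system.

Two questions remain. At constant accuracy we have not determined the exact trade-off for memory between $n/T^3$ and $n\log T$. Our lower bounds also do not cover scalar actions or finite action sets, and for the latter Proposition 2 shows that a superpolynomial bound would separate LOGSPACE from P.
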